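# Repeated Merging of Knapsack Constraints with Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A merged knapsack cover inequality adds one scaled portion of a knapsack constraint to a cover inequality. This paper determines how many such portions must be merged to approximate the integer hull. Covers are minimal and may overlap the merged portions arbitrarily. For one knapsack constraint, all valid inequalities with one merge leave a worst-case integrality gap of 2. Two merges reduce it to at most 15/8, and $k$ merges reduce it to $1+\Theta(1/k)$, regardless of the number of variables $n$. In contrast, inequalities with $k\le n^{1/3}$ distinct nonzero coefficients have a worst-case gap of $1+\Theta(\min\{1,(\log n)/k\})$, which matches an upper bound of Faenza and Sanità. For $r$ knapsack constraints, $\Theta(r\log r)$ merges are necessary and sufficient to guarantee any fixed gap greater than 1 as $r\to\infty$.

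**Keywords:** integer programming; knapsack polytope; cover inequalities; inequality merging; integrality gap

**AMS Subject Classification:** 90C10; 90C27; 90C57

## 1. Introduction

A multiple knapsack problem (MKP) maximizes $c^Tx$ over $P=\{x\in\{0,1\}^n:Ax\le b\}$, where $A\in\mathbb R_+^{r\times n}$, $b>0$, and $c\ge0$. Let $N$ index the variables, also called items. Assume that $a_{i,j}\le b_i$ for all $i$ and $j$, and that no column of $A$ is zero. The case $r=1$ is the knapsack problem (KP), whose weights are written $a_j$. Denote the convex hull of $P$ by $P^{ch}$, and let $P^{LR}=\{x\in[0,1]^n:Ax\le b\}$.

A set of items is feasible if its incidence vector belongs to $P$. Write $v(T)=\sum_{j\in T}v_j$, $u^+=\max\{u,0\}$, and $z(c)=\max\{c^Tx:x\in P\}$. The *gap* of a relaxation $Q$ is the supremum of $\max\{c^Tx:x\in Q\}/z(c)$ over nonzero $c\ge0$. For a KP, the gap of $P^{LR}$ is at most 2 [1].

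A cover $C$ is a set of items that violates some constraint, and it yields the valid inequality $\sum_{j\in C}x_j\le|C|-1$. All covers in this paper are minimal for their constraint. Easton and Hooker [2] strengthen a cover inequality by simultaneously lifting a set of variables, while Hickman and Easton [3] merge it with another cover inequality. In both cases, the new variables share one coefficient.

Vitor and Easton [4] instead make the new coefficients proportional to the weights. Their merged knapsack cover inequality is
$$\sum_{j\in C\setminus M}x_j+\alpha\sum_{j\in M}a_jx_j\le|C|-1.$$
They compute $\alpha$ approximately and exactly, and they test overlaps $|C\cap M|\le2$. Their operation can be repeated on further sets of variables, which raises a question. *How many merges are needed to approximate the integer hull, and does it matter that the merged portions come from the knapsack constraints?*

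Polynomial size relaxations with gap $1+\varepsilon$ exist for fixed $\varepsilon$ and $r$ if auxiliary variables are allowed [5, 6]. In the original variables, Bienstock and McClosky [7] show that integer coefficients of size at most $n^{1-\eta}$ can leave a KP gap arbitrarily close to 2 for each fixed $\eta>0$. The closest work is by Faenza and Sanità [8]. They prove that superpolynomially many inequalities may be needed for small fixed $\varepsilon$. They also prove that inequalities with $O(\varepsilon^{-1}\log(n/\varepsilon))$ distinct coefficients always achieve gap $1+\varepsilon$.

This paper shows that merging removes the dependence on $n$ from the number of sets. For a KP, $\Theta(1/\varepsilon)$ sets with proportional coefficients are necessary and sufficient. With equal coefficients on each set, the bound of [8] is tight when $\varepsilon$ is small and $n$ is large relative to $1/\varepsilon$. For an MKP, $O(r/\varepsilon^2+(r\log r)/\varepsilon)$ merges suffice, and the order $r\log r$ is optimal for fixed $\varepsilon$. Gaps close to 1 also require the merged sets to contain almost the entire cover.

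Three techniques in the proofs come from earlier work. Dey, Molinaro, and Wang [9] replace a valid inequality by a simpler random inequality with the same mean. Ibarra and Kim [10] treat items of large and small profit separately. The coupling in Algorithm 1 adapts the slot construction of Shmoys and Tardos [11].

Section 2 treats knapsack problems, and Section 3 treats multiple knapsack problems. Section 4 gives conclusions and open questions.

## 2. Repeatedly Merging Knapsack Constraints with Cover Inequalities

This section defines the inequalities and examines one, two, and many merges. It then compares them with inequalities that have few distinct coefficients.

### 2.1. *$k$-Merged Knapsack Cover Inequalities*

Let $C$ be a cover, and let $M_1,\dots,M_k\subseteq N$ be disjoint, possibly empty, sets with union $M$. Given constraint indices $i_1,\dots,i_k$ and coefficients $\alpha_1,\dots,\alpha_k\ge0$, define a *$k$-merged knapsack cover inequality* as
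$$\sum_{j\in C\setminus M}x_j+\sum_{h=1}^k\alpha_h\sum_{j\in M_h}a_{i_h,j}x_j\le|C|-1.\tag{1}$$

Let $P^k$ consist of the points of $P^{LR}$ that satisfy every inequality (1) valid for $P^{ch}$. Let $\gamma(k,r)$ be the supremum of the gap of $P^k$ over all problems with $r$ constraints and any number of variables. Every approximate or exact inequality of [4] holds on $P^1$.

Call $\pi\in\mathbb R^n_+$ *$k$-proportional* if its support can be partitioned into at most $k$ sets, on each of which $\pi$ is a multiple of one row of $A$. The upper bounds use the following two facts.

**Lemma 2.1.** *If $\pi$ is $k$-proportional, then $\pi^Tx\le z(\pi)$ on $P^k$. Hence, if a random $k$-proportional vector satisfies $\mathbb E\pi\ge c$, then $c^Tx\le\mathbb Ez(\pi)$ on $P^k$.*

*Proof.* If the support of $\pi$ is feasible, then the inequality follows from $x\le1$. Otherwise, the support contains a cover $C$. Multiplying the inequality by $(|C|-1)/z(\pi)$ puts it in the form (1) with $C\subseteq M$. Taking expectations proves the second statement. □

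**Lemma 2.2.** *Suppose every $b_i=1$ and $z(c)\le1$. Then $H=\{j:c_j>2\max_i a_{i,j}\}$ satisfies $c(H)\le1$.*

*Proof.* A feasible set $T\subseteq H$ uses at most $c(T)/2\le1/2$ of each constraint. Thus, the union of two feasible subsets of $H$ is feasible. Since singletons are feasible, so is $H$. □

The first theorem shows that one merge does not improve the worst case. It also explains why large overlaps must be allowed.

**Theorem 2.1.** *One merge gives $\gamma(1,1)=2$. If (1) is restricted by $|C\cap M|\le\omega|C|$ for a fixed $\omega\in[0,1]$, then the worst-case KP gap is at least $2/(1+\omega)$, even with unlimited merges.*

*Proof.* Let $m\ge2$. Take $m^2$ items of weight 1, an item 0 of weight $m^3$, and $b=m^3+m-1$. Every cover consists of item 0 and $m$ unit items, so (1) has right-hand side $m$.

Let $\pi$ be the coefficient vector of a valid inequality (1), and let $s$ count the unit items in $C\setminus M$. All unit items fit together, so their coefficients sum to at most $m$. If $0\notin M$, then $\pi_0=1$ and $\pi(N)\le m+1$.

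Assume $0\in M$. Item 0 fits with any $m-1$ unit items, so
$$\pi_0\le m+1-s=|C\cap M|.$$
If $k=1$, then $\alpha_1m^3\le m$, and the unit items in $M$ have total coefficient at most 1. Therefore, $\pi(N)\le(m+1-s)+s+1=m+2$. For arbitrary $k$, the overlap restriction gives $\pi(N)\le m+\omega(m+1)$.

The constant vector with entries $m/(m+2)$ satisfies the knapsack constraint, so it belongs to $P^1$. Similarly, the constant vector with entries $m/(m+2+\omega(m+1))$ belongs to the restricted relaxation.

Give each unit item profit 1, and let $c_0=m^2-m+1$. Then $z(c)=m^2$ and $c(N)=2m^2-m+1$. Letting $m\to\infty$ proves both lower bounds, and $P^1\subseteq P^{LR}$ gives $\gamma(1,1)\le2$. □

**Example 2.1.** For $m=3$, the constraint is $27x_0+x_1+\dots+x_9\le29$, and $(3/5,\dots,3/5)\in P^1$. With $C=\{0,1,2,3\}$, two merges give the valid inequality
$$\tfrac7{81}(27x_0)+\tfrac13(x_1+\dots+x_9)\le3.$$
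This is one of Padberg's configuration inequalities [12]. Its left-hand side equals $16/5$ at the given point.

The second merge also improves the worst case over all KPs. For the rest of Section 2, let $\rho_j=c_j/a_j$. *Greedy filling* takes items in nonincreasing order of $\rho_j$ and stops at the first item that does not fit, called the *critical item*.

**Theorem 2.2.** *Two merges give $\gamma(2,1)\le15/8$.*

*Proof.* Scale so that $b=z(c)=1$. Let $B=\{j:c_j>7/8,\ \rho_j<13/8\}$. Each item of $B$ weighs more than $1/2$, so a feasible set contains at most one of them. Put $\theta=1-\min_{j\in B}a_j$, or $\theta=0$ if $B$ is empty.

For $t\ge0$, let $N_t=\{j\notin B:\rho_j>t\}$. Define
$$\sigma_t(u)=\max\{a(T):T\subseteq N_t,\ a(T)\le u\},\qquad F(u)=\int_0^\infty\sigma_t(u)\,dt.$$
Checking feasible sets with and without an item of $B$ shows that
$$\sum_{j\in N_t}a_jx_j+\big(\sigma_t(1)-\sigma_t(\theta)\big)\sum_{j\in B}a_jx_j\le\sigma_t(1)$$
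is valid. By Lemma 2.1, it holds for $x\in P^2$. Let $y=\sum_{j\in B}a_jx_j\in[0,1]$. Integrating over $t$ gives
$$c^Tx\le(1-y)F(1)+y\big(F(\theta)+13/8\big).\tag{2}$$

Consider the KP with capacity $\theta$ on the items outside $B$ that weigh at most $\theta$. Its linear relaxation has value
$$\int_0^\infty\min\big\{\theta,\ a(\{j\in N_t:a_j\le\theta\})\big\}\,dt\ \ge F(\theta).$$
If $B\ne\emptyset$, each feasible set of this KP fits with the lightest item of $B$ and has profit at most $1/8$. Hence, $F(\theta)\le1/4$. This bound is trivial if $B=\emptyset$.

It remains to show that $F(1)\le15/8$. If $N\setminus B$ is feasible, then $F(1)=c(N\setminus B)\le1$. Otherwise, let greedy filling of $N\setminus B$ give a set $G$ and a critical item $s$. Since $a(G)>1-a_s$,
$$\int_{\rho_s}^\infty\sigma_t(1)\,dt=c(G)-\rho_sa(G)\le1+c_s-\rho_s.$$
Moreover, $z(c)=1$ implies $\sigma_t(1)\le\min\{1,1/t\}$. Consequently,
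$$F(1)\le1+c_s-\int_0^{\rho_s}(1-1/t)^+\,dt.$$
This is at most $15/8$ if $c_s\le7/8$. Otherwise, $\rho_s\ge13/8$, and the integral is at least $5/8-\ln(13/8)>1/8$. Since $c_s\le1$, the same bound holds, and (2) completes the proof. □

### 2.2. *The Strength of $k$ Merges*

The ratios $\rho_j$ may span arbitrarily many orders of magnitude, so they cannot simply be rounded to $k$ values. Algorithm 1 instead selects a few sets at random and enlarges their coefficients to preserve the mean. Its input is a nonempty set $S$ of items with positive profits and an integer $q\ge1$.

**Algorithm 1: Sampling the Merging Sets**

**(A) Form groups.** Arrange the items of $S$ in nonincreasing order of $\rho_j$ as consecutive intervals of lengths $c_j$. Cut their union into $q$ groups of length $\mu=c(S)/q$. Let $c_{j,g}$ be the length of item $j$ in group $g$, and put $a_{j,g}=c_{j,g}/\rho_j$.

**(B) Define one random set per group.** Let $W_g(t)=\sum_{j:\rho_j>t}a_{j,g}$, so that $\int_0^\infty W_g(t)\,dt=\mu$. For a threshold $t_g\ge0$ with density $W_g(t)/\mu$, define
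$$Q_g=\{j:c_{j,g}>0,\ \rho_j>t_g\},\qquad w_g=W_g(t_g).$$
The variable $w_g$ has finitely many possible values, all positive, and its value determines $Q_g$.

**(C) Couple the groups.** Arrange all pairs $(g,w)$, where $w$ is a possible value of $w_g$, in nondecreasing order of $w$. Represent them by consecutive intervals of lengths $\Pr(w_g=w)$, and cut the resulting interval $[0,q]$ into $q$ unit slots.

Let $D_{g,s}$ be the length belonging to group $g$ in slot $s$. This matrix is doubly stochastic. By Birkhoff's theorem, there is a random permutation $\tau$ with $\Pr(\tau(g)=s)=D_{g,s}$. Draw $\tau$, and then draw each $w_g$ from the pairs of group $g$ in slot $\tau(g)$, proportionally to their lengths in that slot.

**(D) Output.** Let $\pi_{j,g}=\mu a_{j,g}/w_g$ for $j\in Q_g$, and let $\pi_{j,g}=0$ otherwise. Return $\pi_j=\sum_g\pi_{j,g}$ for $j\in S$.

**Theorem 2.3.** *Algorithm 1 gives $\mathbb E\pi_j=c_j$ for all $j\in S$. Every outcome is $(2q-1)$-proportional, has $\pi(S)=c(S)$, and satisfies*
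$$\sum_{j\in S}(\pi_j-\lambda a_j)^+\le\sum_{j\in S}(c_j-\lambda a_j)^++\tfrac{13}4\mu\qquad\text{for all }\lambda>0.\tag{3}$$

*Proof.* Step (C) preserves the distribution of each $w_g$. Therefore, $\mathbb E\pi_{j,g}=\int_0^{\rho_j}a_{j,g}\,dt=c_{j,g}$. In every outcome, $\sum_j\pi_{j,g}=\mu$.

At most $q-1$ items lie in more than one group, and each can be treated as a singleton. On the other items of $Q_g$, the ratio $\pi_j/a_j$ equals $\mu/w_g$. This proves every claim except (3).

By subadditivity of the positive part, the left-hand side of (3) is at most $\sum_g(\mu-\lambda w_g)^+$. For any $v$, the pairs with $w<v$ form an initial segment of length $\sum_g\Pr(w_g<v)$ in step (C). Each slot is used once, so
$$|\{g:w_g<v\}|\le\sum_g\Pr(w_g<v)+1.$$
Integrating over $v\in[0,\mu/\lambda]$ and multiplying by $\lambda$ gives
$$\sum_g(\mu-\lambda w_g)^+\le\sum_g\mathbb E(\mu-\lambda w_g)^++\mu.$$

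Define $\Delta_g=\mathbb E(\mu-\lambda w_g)^+-\sum_j(c_{j,g}-\lambda a_{j,g})^+$. Since $\sum_g(c_{j,g}-\lambda a_{j,g})^+=(c_j-\lambda a_j)^+$, it suffices to show that $\sum_g\Delta_g\le9\mu/4$.

Let $l_g$ and $u_g$ be the smallest and largest ratios in group $g$. Then $u_{g+1}\le l_g$ and $\mu/u_g\le W_g(0)\le\mu/l_g$.

Assume $u_g\le\lambda$. Then
$$\Delta_g=\int_0^\infty W_g(t)\big(1-\lambda W_g(t)/\mu\big)^+\,dt.$$
The integrand vanishes outside $[l_g,u_g]$ and never exceeds $\mu/(4\lambda)$. Thus, $\Delta_g\le\mu(u_g-l_g)/(4\lambda)$. These bounds sum to at most $\mu/4$.

Assume $l_g\ge\lambda$. All arguments of the positive parts in $\Delta_g$ are now nonnegative. Furthermore, $w_g=W_g(0)$ with probability $l_gW_g(0)/\mu\ge l_g/u_g$. Hence,
$$\Delta_g=\lambda\,\mathbb E\big(W_g(0)-w_g\big)\le\lambda\frac{\mu}{l_g}\Big(1-\frac{l_g}{u_g}\Big)=\mu\lambda\Big(\frac1{l_g}-\frac1{u_g}\Big).$$
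These bounds sum to at most $\mu$.

At most one group has $l_g<\lambda<u_g$, and it has $\Delta_g\le\mu$. The three cases total at most $9\mu/4$. □

Inequality (3) controls the profit that $\pi$ can collect in every residual capacity at once. This yields the main result for KPs.

**Theorem 2.4.** *For every $k\ge1$,*
$$1+\frac{\ln2}{2k}\le\gamma(k,1)\le1+\frac{21}k.$$

*Proof.* For the upper bound, assume $k\ge22$, since the gap never exceeds 2. Scale so that $b=z(c)=1$, put $p=\lfloor k/3\rfloor$, and take $H$ from Lemma 2.2. Construct $\pi$ in three parts.

- For $j\notin H$, round $\rho_j$ up to a multiple of $2/p$ and multiply it by $a_j$. This uses at most $p$ nonzero ratios.
- For each $j\in H$ with $c_j>1/p$, put $\pi_j=c_j$. Let $e$ count these items.
- Let $S$ contain the rest of $H$, so $c(S)\le(p-e)/p$. If $S\ne\emptyset$, run Algorithm 1 with $q=p-e$, which gives $\mu\le1/p$.

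Then $\mathbb E\pi\ge c$, and $\pi$ uses at most $p+e+2(p-e)\le k$ sets.

Fix an outcome and a feasible set $T$, and put $\theta=a(T\cap S)$. There is a set $G\subseteq S$ such that
$$a(G)\le\theta,\qquad\pi(T\cap S)\le c(G)+\frac{17}{4p}.\tag{4}$$
If $S\subseteq T$, take $G=S$. Otherwise, obtain $G$ by greedy filling of capacity $\theta$ from $S$. Let $s$ be the critical item and $\lambda=\rho_s$. By (3),
$$\begin{aligned}\pi(T\cap S)&\le\lambda\theta+\sum_{j\in S}(\pi_j-\lambda a_j)^+\\&\le c(G)+\lambda\big(\theta-a(G)\big)+\frac{13}{4p}.\end{aligned}$$
The middle term is at most $c_s\le1/p$, which proves (4).

The set $(T\setminus S)\cup G$ is feasible, and rounding adds at most $2/p$ to the profit of $T\setminus S$. Therefore,
$$\pi(T)\le1+\frac{25}{4p}\le1+\frac{75}{4(k-2)}\le1+\frac{21}k.$$
Lemma 2.1 gives the upper bound.

For the lower bound, take $b=1$ and $a_j=2^{-(j-1)/n}$ for $j=1,\dots,n$. The covers are exactly the pairs. Thus, a valid inequality (1) has right-hand side 1 and all coefficients at most 1. A merging set with $s$ items has total coefficient at most
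$$\sum_{i=0}^{s-1}2^{-i/n}\le1+\frac n{\ln2}\big(1-2^{-s/n}\big).$$
The cover contributes at most 2. By concavity, all coefficients sum to at most
$$L=k+2+\frac{nk}{\ln2}\big(1-2^{-1/k}\big).$$
The knapsack constraint is itself of the form (1), so the constant vector with entries $1/L$ belongs to $P^k$. Unit profits give a gap of at least $n/L$. With $u=(\ln2)/k$, this tends to $u/(1-e^{-u})\ge1+u/2$ as $n\to\infty$. □

### 2.3. *Comparison with Equal Coefficients*

Simultaneously lifting $k-1$ disjoint sets as in [2], or merging $k-1$ disjoint covers as in [3], produces at most $k$ distinct nonzero coefficients. Let $\bar\gamma(k,n)$ be the worst-case gap over KPs with $n$ variables after adding to $P^{LR}$ *all* valid inequalities with at most $k$ distinct nonzero coefficients.

The following lower bound uses one heavy item and many light items, as does the construction in [8]. Here the light items have harmonic weights.

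**Theorem 2.5.** *As $n\to\infty$, uniformly for $1\le k\le n^{1/3}$,*
$$\bar\gamma(k,n)=1+\Theta\big(\min\{1,(\ln n)/k\}\big).$$
*Furthermore, $\bar\gamma(k,n)\to2$ if $k=o(\ln n)$.*

*Proof.* The upper bound follows from geometric rounding as in [8]. With $z(c)=1$, round each $c_j$ up to a member of $\{n^{-2h/k}:h=0,\dots,k-1\}$. The resulting vector has $z(\pi)\le n^{2/k}(1+1/n)$. Use this bound when $k\ge\ln n$, and use the bound 2 otherwise.

For the lower bound, take light items $j\in J=\{k^2+1,\dots,k^2+n-1\}$ with $a_j=1/j$. Their total weight satisfies $V\ge\frac13\ln n-\ln2$. Fix $\xi\in(0,1)$ and define the increasing convex function
$$\phi(y)=y+\frac{1-\xi}\xi(e^y-1).$$
Let $Y$ solve $k\phi(Y/k)=V$, and put $\theta=Y+1/k$. Since $Y\le\xi V$, one has $\theta\le V$ for large $n$. Add an item 0 of weight $W\ge V$, and set $b=W+\theta$. The point given by $\bar x_0=1-V/W$ and $\bar x_j=\xi$ for $j\in J$ belongs to $P^{LR}$.

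Consider a valid inequality with at most $k$ distinct nonzero coefficients. Replacing negative coefficients by zero preserves validity and strengthens it, so assume there are none. Partition the light items in its support by coefficient into possibly empty sets $J_1,\dots,J_k$.

Suppose $|J_h|=s>0$. Let $y_h$ be the weight of its $t=\lfloor\xi s\rfloor$ lightest items, and let $p$ be the index of its next lightest item. Then $y_h\le\ln(1+t/p)$. The other $s-t\ge t(1-\xi)/\xi$ items each weigh at least $1/p$. Therefore, $a(J_h)\ge\phi(y_h)$. Put $y_h=0$ for empty sets. Jensen's inequality now gives $\sum_hy_h\le Y$.

Take item 0 and the $\lfloor\xi|J_h|\rfloor+1$ lightest items of each nonempty $J_h$. The selected light items weigh at most $Y+k/k^2=\theta$, so this set is feasible. The left-hand side of the inequality is at least as large on this set as at $\bar x$. Hence, $\bar x$ satisfies every inequality under consideration.

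Set $c_j=1/j$ on $J$ and $c_0=V-\theta$, so $z(c)=V$. Letting $W\to\infty$ gives
$$\bar\gamma(k,n)\ge1+\xi-\frac YV-\frac1{kV}.\tag{5}$$

If $k=o(\ln n)$, then $Y\le k\ln\big(1+\frac{\xi V}{(1-\xi)k}\big)=o(V)$. Since $\xi<1$ is arbitrary, (5) gives the limit 2.

For general $k$, take $\xi=1/2$ and write $\eta=Y/V$. The bound $\phi(y)\ge2y+y^2/2$ implies $2\eta+\eta^2V/(2k)\le1$. Thus, either $\eta\le1/4$ or $\eta\le1/2-V/(64k)$. By (5),
$$\bar\gamma(k,n)\ge1+\min\Big\{\frac14,\frac V{64k}\Big\}-\frac1{kV}.$$
The last term is of lower order than the minimum, and the result follows. □

## 3. Repeated Merging for Multiple Knapsack Problems

For an MKP, each merging set may use a different constraint, and validity refers to the hull of the entire system. This section shows that the required number of merges is still independent of $n$ and determines its growth in $r$.

### 3.1. *A Sufficient Number of Merges*

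The proof uses a standard bound for Vapnik–Chervonenkis (VC) classes [13, Section 8.3]. Let $\mathcal U$ be a family of sets with VC dimension at most $r$. For any points $j_1,\dots,j_q$ and independent uniform signs $\sigma_g$,
$$\mathbb E\sup_{U\in\mathcal U}\Big|\sum_{g=1}^q\sigma_g\mathbf 1[j_g\in U]\Big|=O(\sqrt{rq}),\tag{6}$$
with an absolute constant. The orthants $\{u\in\mathbb R^r:u\le v\}$ have VC dimension at most $r$. Indeed, among any $r+1$ points, one is bounded by the coordinatewise maximum of the others.

**Theorem 3.1.** *For every $r\ge1$ and $0<\varepsilon\le1$, there is a $k=O(r/\varepsilon^2+(r\log r)/\varepsilon)$ such that $\gamma(k,r)\le1+\varepsilon$.*

*Proof.* It suffices to obtain a gap of $1+O(\varepsilon)$. Scale so that every $b_i=1$ and $z(c)=1$. Items with $c_j\le(\varepsilon/r)\max_ia_{i,j}$ contribute at most $\varepsilon$ to the objective on $P^{LR}$. Set their profits to zero, which keeps $z(c)\le1$.

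Let $\beta=1+\varepsilon$ and $\delta=\varepsilon^2/(3r)$. For a row $i$ and an integer $\ell$, define *class* $(i,\ell)$ as the items with $c_j>0$ and
$$\beta^{\ell-1}<a_{i,j}/c_j\le\beta^\ell.$$
Take $H$ from Lemma 2.2. Every item outside $H$ with positive profit has $1/2\le a_{i,j}/c_j<r/\varepsilon$ for some $i$. These items can therefore be partitioned into $O(r\varepsilon^{-1}\log(2r/\varepsilon))$ sets, each contained in a class.

*Construction of $\pi$.* Partition $H$ into blocks by repeatedly choosing a class whose remaining items in $H$ have the largest total profit, and removing those items as one block. This rule gives the following property.

(∗) For every $\tau>0$, the items of any one class that lie in blocks of profit at most $\tau$ have total profit at most $\tau$.

Indeed, all these items are still present when the first block of profit at most $\tau$ is selected.

At most $1/\delta$ blocks have profit greater than $\delta$. Let $S$ be the union of the other blocks, and put $\pi_j=c_j$ outside $S$. For an item $j$ in a block $B\subseteq S$, define $p_j=c(B)/\delta\in(0,1]$.

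Pack the blocks of $S$ consecutively into groups of profit at most $\delta$, opening a new group only when necessary. This gives $q\le2/\delta+1$ groups. Independently in each group $g$, draw at most one item $j_g$, choosing $j$ with probability $c_j/\delta$. Activate the blocks containing the drawn items. Put $\pi_j=c_j/p_j$ on active blocks and $\pi_j=0$ on the rest of $S$.

Thus, $\mathbb E\pi=c$. The support of $\pi$ splits into $k=O(r/\varepsilon^2+(r\log r)/\varepsilon)$ sets. Each lies in a class $(i,\ell)$, and $\pi$ is a multiple of $c$ on it. Replacing $c_j$ by $\beta^{1-\ell}a_{i,j}$ on each such set produces a $k$-proportional vector between $\pi$ and $\beta\pi$. By Lemma 2.1, it remains to prove that $\mathbb Ez(\pi)\le1+O(\varepsilon)$.

*Sampling error.* For $v\in\mathbb R^r_+$, define
$$U(v)=\{j\in S:p_ja_{i,j}/c_j\le v_i\text{ for all }i\},\qquad D=\sup_v\big(\pi(U(v))-c(U(v))\big).$$
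For a fixed set $U\subseteq S$, the variable $\delta|\{g:j_g\in U\}|$ has mean $c(U)$. Its conditional mean given the active blocks is $\pi(U)$. The sets $U(v)$ are preimages of orthants. Jensen's inequality, symmetrization, and (6) therefore give
$$\mathbb ED\le2\delta\,\mathbb E\sup_v\Big|\sum_g\sigma_g\mathbf 1[j_g\in U(v)]\Big|=O(\delta\sqrt{rq})=O(\varepsilon).$$

*Comparison with a feasible set.* Fix an outcome and a feasible set $T$. Put $\theta_i=\sum_{j\in T\cap S}a_{i,j}$ and $v_i=r\theta_i/\varepsilon$. Let $U=U(v)$ and
$$G=\{j\in S:a_{i,j}/c_j\le v_i\text{ for all }i\}.$$
When $v_i>0$, choose $\ell_i$ such that $\beta^{\ell_i-1}<v_i\le\beta^{\ell_i}$. Note that $1+\sum_{d\ge1}\beta^{1-d}\le3/\varepsilon$.

First, each $j\in(T\cap S)\setminus U$ has a row $i$ with $p_ja_{i,j}/c_j>v_i$. For this row, $\theta_i>0$ and $\pi_j<a_{i,j}/v_i$. Summing over the rows gives
$$\pi\big((T\cap S)\setminus U\big)\le\sum_{i:\theta_i>0}\theta_i/v_i\le\varepsilon.$$

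Second, $G$ uses at most $\theta_i$ of row $i$. This is immediate if $v_i=0$. Otherwise, (∗) shows that every class has profit at most $\delta$ in $S$. The items of $G$ have $a_{i,j}/c_j\le v_i$ in class $(i,\ell_i)$, and $a_{i,j}/c_j\le v_i\beta^{1-d}$ in class $(i,\ell_i-d)$ for $d\ge1$. Hence,
$$\sum_{j\in G}a_{i,j}\le3\delta v_i/\varepsilon=\theta_i.$$

Third, each $j\in U\setminus G$ has a row $i$ with $a_{i,j}/c_j>v_i>0$ and $p_j\le v_ic_j/a_{i,j}$. Fix this row. Such items have total profit at most $\delta$ in class $(i,\ell_i)$. In class $(i,\ell_i+d)$ with $d\ge1$, they lie in blocks of profit at most $\delta\beta^{1-d}$. By (∗), their total profit is then at most $\delta\beta^{1-d}$. Summing over classes and rows gives
$$c(U\setminus G)\le3r\delta/\varepsilon=\varepsilon.$$

The second bound makes $(T\setminus S)\cup G$ feasible. The other two give
$$\pi(T)\le c(T\setminus S)+\varepsilon+c(U)+D\le c(T\setminus S)+c(G)+2\varepsilon+D.$$
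Consequently, $z(\pi)\le1+2\varepsilon+D$, and taking expectations completes the proof. □

### 3.2. *A Necessary Number of Merges*

One might expect a constant number of merges per constraint to suffice. The next theorem shows that the logarithmic factor in Theorem 3.1 cannot be removed.

**Theorem 3.2.** *For all $r\ge2$ and $k\ge1$,*
$$\gamma(k,r)\ge\frac{r\log_2r}{3r+4k}.$$
*Consequently, for each fixed $\Gamma>1$, the least $k$ with $\gamma(k,r)\le\Gamma$ is $\Theta(r\log r)$ as $r\to\infty$.*

*Proof.* Let $L=\lfloor\log_2r\rfloor$ and $t=2+2rk$. Create groups $g=1,\dots,q$, where $q=t(L+1)$. Assign each group a number $m_g$ so that each of $1,2,4,\dots,2^L$ is used $t$ times. Group $g$ contains one item $(g,i)$ for every row $i$.

Put $d=r+1$ and give every row the capacity $b=2d^{q+1}$. Item $(g,i)$ weighs $b-(m_g-1)d^g$ in row $i$, called its *home row*, and $d^g$ in every other row. All home weights lie in $[b/2,b]$.

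Selecting $(g,i)$ leaves capacity $(m_g-1)d^g$ in its home row. This excludes every item of a later group and admits at most $m_g-1$ other items of group $g$. Therefore, a set is feasible exactly when it lies in one group $g$ and has at most $m_g$ items.

Define $c_{(g,i)}=1/m_g$ and $\bar x_{(g,i)}=m_g/(rt)$. Then $z(c)=1$ and $c^T\bar x=L+1$. Consider a valid inequality (1), scaled to $\pi^Tx\le1$. All its coefficients are at most 1. Three kinds of terms contribute to $\pi^T\bar x$.

First, consider $C\setminus M$ and the items merged through a row other than their home row. The coefficients on $C\setminus M$ sum to at most 2. Within one merging set, the latter items have coefficients proportional to $d^g$, with at most $r$ items for each $g$. Their sum is at most $2r$. Since $\bar x\le1/t$, all these terms contribute at most $(2+2rk)/t=1$.

Second, consider the items with $\pi_{(g,i)}>1/m_g$. By validity, group $g$ has fewer than $m_g$ of them. They form a feasible set, so their coefficients sum to at most 1. Their total contribution is at most $\sum_gm_g/(rt)\le2$.

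Third, consider the remaining items of a merging set $M_h$ with $\alpha_h>0$. They all have home row $i_h$, so their coefficients lie in $[v/2,v]$ for some $v>0$. Each satisfies $m_g\le2/v$, and at most $t$ of them share a value of $m_g$. Their contribution is at most
$$\sum_{s\ge0:\,2^s\le2/v}\frac{v2^s}r\le\frac4r.$$

Altogether, $\pi^T\bar x\le3+4k/r$. Each original constraint can be scaled to the form (1) by taking $M_1=N$. Hence, $\bar x/(3+4k/r)\in P^k$, and $L+1\ge\log_2r$ gives the stated bound. Combining it with Theorem 3.1 proves the final claim. □

## 4. Conclusions and Future Research

Merging portions of knapsack constraints has a guarantee that merging sets with equal coefficients lacks. Any fixed number of distinct coefficients leaves a worst-case KP gap of 2, while $k$ knapsack merges give $1+\Theta(1/k)$. The improvement begins with the second merge, and approaching a gap of 1 requires nearly complete overlap with the cover. With $r$ constraints, a fixed gap takes $\Theta(r\log r)$ merges.

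These theorems concern the entire family of valid inequalities (1). They do not provide an efficient separation algorithm or predict solution times. Separating and testing inequalities with two or three merges and large overlaps is therefore a natural next step.

Two theoretical questions also remain. The first is the exact value of $\gamma(2,1)$. The second is the number of merges needed for gap $1+\varepsilon$ when $r\ge2$ is fixed, which Theorems 2.4 and 3.1 place between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$.
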